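# Noise Tolerance of the Rank Test for Continuous Time Model Order Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghadieh and Broucke estimate the order of a stable SISO plant by thresholding the singular values of the covariance of an overparameterized observer. We determine, up to polynomial factors, how much output noise this test can tolerate when the filter, its coordinates, the input and the threshold are chosen optimally in advance. The test must succeed, under any stationary noise of bounded power, on all plants of order $0,\dots,n$ with bounded gain, Hankel singular values at least one, and poles in a known compact region. For real poles spanning a ratio $\kappa>1$ and an observer of order $n+O(1)$, the best tolerance is $\kappa^{-n/2}$ up to polynomial factors. The exponential loss disappears when the ratio of observer order to plant order reaches a critical value $\Lambda$, the normalized area under the envelope of the admissible group delays. For real poles, $\Lambda=1+(\ln\kappa)/\pi$, and below this ratio the decay exponent scales as the $3/2$ power of the shortfall.

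## 1 Introduction

This paper studies the limits of the order identification method of Ghadieh and Broucke [1]. They pass the plant input and output through two copies of a stable filter of order $m$ (their $\bar n$). For a plant of order $n\le m$ and a sufficiently rich input, the covariance of the filter states has rank $n+m$. Their algorithm increases $m$ until the order estimate repeats, which happens at $m=n+1$.

Two matters are left open in [1]. The correctness theorem [1, Theorem 12] assumes that the rank is computed correctly, and the threshold offered for this purpose is heuristic. The best choice of filter is also undetermined [1, Remark 3]. We treat the two together by asking how much noise the best possible design can withstand.

### 1.1 Literature Review

The observer is due to Kreisselmeier [3], and its overmodeled form was studied in [4]. A sequel to [1] replaces the SVD by an adaptive redundancy detector [2]. It discusses noise but does not quantify how the tolerance depends on the order.

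Ill-conditioning of related methods is well documented. Chiuso and Picci [5] trace it, for subspace methods, to nearly parallel regressors. Sun, Li and Mo [6] show that the $n$th singular value of a finite Hankel matrix decays superpolynomially for plants with distinct real poles and bounded modal coefficients. Our plants have all Hankel singular values at least one, so each lies at $\mathcal H_\infty$ distance at least one from every stable system of lower order.

The closest work on filter selection is that of Li, Lu, Mo and Chen [7]. They choose basis poles to minimize the worst-case $\mathcal H_2$ bias over a pole region, for plants with bounded residues, and find that the hyperbolic Chebyshev constant gives the optimal rate. Order detection turns out to be governed by a different quantity. To our knowledge, no earlier work gives matching bounds for the rank test over all filters and inputs.

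Several of our tools are borrowed. The rank one unitary completion in Section 8.2 is the device behind Clark measures and Szegő quadrature [8, 9]. Low displacement rank is used to bound singular values in [10]. Our threshold is a density condition in the spirit of Landau [11], and its value has the form of Shtarkov's integral in universal coding [12]. The scale $n^{1/3}$ that appears near the threshold is familiar from powers of a Blaschke factor [13].

### 1.2 Contributions

All results concern the threshold tests and the plant class defined in Section 3.

Section 4 shows that the optimal noise tolerance is determined, up to polynomial factors, by a covering problem for the filter polynomial (Theorem 1). Section 5 solves this problem for real poles and bounded excess order, the regime in which the algorithm of [1] operates (Theorem 5). The tolerance is then exponentially small for every design, and a suitably placed repeated pole attains the best exponent. Section 6 finds the overparameterization ratio at which the exponential loss disappears, for any compact pole region (Theorem 6). Section 7 gives examples, and Section 8 contains the proofs.

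## 2 Preliminaries

Stationary signals are as in [1] and are assumed to have continuous autocovariance. We write $R[x]$ for the zero lag autocovariance of $x$. The spectral measure $\mu$ of a scalar signal $u$ is even and has total mass $R[u]$. Eigenvalues $\lambda_i$ and singular values $s_i$ are listed in decreasing order. The *mean* of a function on $[-\pi,\pi]$ is its integral against $dt/2\pi$.

We identify the imaginary axis with the unit circle by $z=(1-s)/(1+s)$. On the circle, $\|\cdot\|$ is the normalized $L^2$ norm, $\|\cdot\|_\infty$ is the supremum norm, and $\Pi_+$ is the projection onto the Hardy space $H^2$. The *dynamic range* of a function with no zeros or poles on the circle is
$$\langle q\rangle:=\max|q|\,/\min|q| .$$
It is submultiplicative, and $\langle 1/q\rangle=\langle q\rangle$.

### 2.1 Model Spaces

A stable pole $p$ corresponds to the point $a=(1+p)/(1-p)$ of the open unit disc, and $s-p=(1-p)(1-az)/(1+z)$. For a finite multiset $A$ in the disc, define
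$$\pi_A(z)=\prod_{a\in A}(1-az),\qquad B_A(z)=\prod_{a\in A}\frac{z-\bar a}{1-az},\qquad P_A(t)=\sum_{a\in A}\frac{1-|a|^2}{|1-ae^{jt}|^2}.$$
The function $P_A$ has mean $|A|$. Let $\mathcal K_A=\{q/\pi_A:\deg q<|A|\}$, and let $\Pi_A$ be the orthogonal projection onto it. We call $A$ *symmetric* if it is closed under conjugation. We use three standard facts [14, 15].

**(F1)** $\mathcal K_A=H^2\ominus B_AH^2$, and every orthonormal basis $(g_l)$ of $\mathcal K_A$ satisfies
$$\sum_l g_l(z)\overline{g_l(x)}=\frac{1-B_A(z)\overline{B_A(x)}}{1-z\bar x}.$$
In particular, $|g(e^{jt})|^2\le P_A(t)\|g\|^2$ for $g\in\mathcal K_A$.

**(F2)** If $A$ is symmetric, then $g^\circ(z):=B_A(z)z^{-1}g(1/z)$ defines an isometric involution of $\mathcal K_A$.

**(F3)** The Hankel singular values of a stable plant $H=\sum_{k\ge0}H_kz^k$ are the nonzero singular values of $\Gamma=(H_{i+l+1})_{i,l\ge0}$. Their number is the order of $H$. For a stable all-pass function they all equal one.

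## 3 Problem Statement

**Assumption 1.** The pole region $\mathcal D$ is a nonempty compact subset of the open left half-plane, closed under conjugation. The integers $m\ge n\ge2$ are given, and $n$ is even unless $\mathcal D\subset\mathbb R$. A gain bound $M\ge2$ is fixed. ◁

This assumption holds throughout. The letters $c,C$ denote positive constants that depend only on $\mathcal D$ and $M$.

Let $\mathcal H_n$ be the set of real, strictly proper plants $H$ of order at most $n$, with poles in $\mathcal D$, with $\|H\|_\infty\le M$, and with all Hankel singular values at least one. It includes $H=0$, which has order zero.

The measured output is $y=Hu+d$, where $(u,d)$ is stationary. The observer is
$$\dot\xi_1=F\xi_1+Gy,\qquad \dot\xi_2=F\xi_2+Gu,\qquad \xi=(\xi_1,\xi_2),$$
where $F\in\mathbb R^{m\times m}$ is Hurwitz and $(F,G)$ is controllable, in any coordinates. The characteristic polynomial of $F$ is denoted $f$.

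**Definition 1.** A *rank test* is a tuple $(F,G,u,\sigma_{\rm tol})$ with $\sigma_{\rm tol}>0$. Its estimate is
$$\hat n=\#\{i:\lambda_i(R[\xi])>\sigma_{\rm tol}\}-m .$$
It *tolerates* $\delta$ if $\hat n$ is the order of $H$ for every $H\in\mathcal H_n$ and every $d$ with $R[d]\le\delta^2R[u]$. ◁

**Problem 1.** Determine $\delta_\star(n,m)$, the supremum of the levels $\delta$ tolerated by some rank test. ◁

**Remark 1.** The matrix $R[\xi]$ is the limit of the subspace estimator of [1] under slow averaging and a long experiment. In this limit the threshold of [1, Section 8] is $0.01\lambda_{\min}(R[\xi_2])$, so it falls under Definition 1. The zero plant is included so that pure noise may not be reported as dynamics. ◁

## 4 Optimal Filter Selection

Define
$$Q(n,m):=\inf_f\ \max_\alpha\ \min_{f_1}\ \langle\alpha/f_1\rangle .$$
Here $f$ ranges over real Hurwitz polynomials of degree $m$, $\alpha$ over real polynomials of degree $n$ with roots in $\mathcal D$, and $f_1$ over the complex divisors of $f$ of degree $n$. Thus $Q$ is small when every admissible denominator has nearly the same Bode magnitude, up to scale, as some factor of the filter polynomial.

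Let $\mathcal A$ be the image of $\mathcal D$ in the disc, and set
$$r_0=\max_{a\in\mathcal A}|a|,\qquad C_0=\frac{1+r_0}{1-r_0},\qquad h=C_0n,\qquad r=1-\frac1h .$$
Note that $r\ge r_0$.

**Theorem 1.** *Under Assumption 1,*
$$\frac{c}{nm\,Q(n,m)}\le\delta_\star(n,m)\le\frac{16h^3}{Q(n,m)} .$$
*Moreover, for every $(F,G,u)$ there is a plant in $\mathcal H_n$ of order $n$, with all Hankel singular values equal to one, whose noise-free covariance satisfies*
$$\lambda_{n+m}(R[\xi])\le\big(11h^3/Q(n,m)\big)^2\,\lambda_1(R[\xi_2]).$$ ◁

The last statement involves neither the noise model nor the zero plant.

The theorem rests on three results. Call a multiset $A$ *admissible* if it is symmetric, lies in $\mathcal A$, and has size $n$. In the disc,
$$Q=\inf_\Theta Q_\Theta,\qquad Q_\Theta:=\max_{A}\ \min_{\Theta_1\subset\Theta,\ |\Theta_1|=n}\langle\pi_A/\pi_{\Theta_1}\rangle ,$$
where $A$ is admissible and $\Theta$ is symmetric of size $m$. Let $Q_\circ$ be the same infimum restricted to $\Theta\subset\{|z|\le r\}$.

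**Lemma 2.** *Every admissible $A$ satisfies $\langle\pi_{rA}/\pi_A\rangle\le e$. Consequently $Q\le Q_\circ\le eQ$.* ◁

Given $(F,G,u)$ with $R[\xi_2]\succ0$, let $V=\{q/f:\deg q<m\}\subset L^2(\mu)$, and let $\Pi$ be the orthogonal projection onto $V$. The operator
$$T_H:V\to L^2(\mu),\qquad T_Hg=(I-\Pi)(Hg),$$
extracts the part of a filtered output that the filtered inputs do not explain.

**Proposition 3.** *For every $(F,G,u)$ with $R[\xi_2]\succ0$ there is an admissible $A$ such that the plant $H=B_A-B_A(-1)$ satisfies $s_n(T_H)\le11h^3/Q_\circ$.* ◁

This plant is strictly proper because $z=-1$ corresponds to $s=\infty$. Its gain is at most two, and by (F3) it has $n$ Hankel singular values equal to one. Hence it lies in $\mathcal H_n$.

For the converse direction, define
$$\rho(\Theta):=\inf\{\|\Pi_\Theta g\|:\ g\in\mathcal K_A,\ \|g\|=1,\ A\text{ admissible}\}.$$

**Proposition 4.** *Let $r_0\le r_1\le r$, and let $\Theta\subset\{|z|\le r_1\}$ be symmetric of size $m$ with $\rho(\Theta)>0$.*

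*(i) Some rank test whose filter poles correspond to $\Theta$ tolerates $c\,\rho(\Theta)(1-r_1)/m$.*

*(ii) If $0\in\Theta$, some rank test tolerates $c\,\rho(\Theta)\sqrt{(1-r_1)/m}$.*

*In both cases $u$ is a sum of $O(m/(1-r_1))$ sinusoids and $R[\xi_2]=I$.* ◁

## 5 Small Excess Order

For $\kappa>1$, let $\mathcal D_\kappa=[-\sqrt\kappa,-1/\sqrt\kappa]$, for which $C_0=\sqrt\kappa$. Rescaling time does not change $\delta_\star$, so this covers every negative real interval whose endpoints have ratio $\kappa$.

**Theorem 5.** *Let $\mathcal D=\mathcal D_\kappa$. For every excess order $p\ge0$,*
$$\frac{c}{n+p}\,\kappa^{-n/2}\le\delta_\star(n,n+p)\le2\,(2n\sqrt\kappa)^{p+3}\,\kappa^{-n/2}.$$
*The lower bound is achieved with $f(s)=(s+1)^{n+p}$. In particular, $\delta_\star(n,n+p)^{1/n}\to\kappa^{-1/2}$ whenever $p=o(n/\ln n)$.* ◁

**Remark 2.** The simulations in [1] use a filter with one repeated pole. By Theorem 5, such a filter has the optimal exponent at the orders that the algorithm visits, provided the pole is at the geometric mean of the interval and the input and coordinates are those of Proposition 4. Any other design gains at most a polynomial factor. ◁

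## 6 Critical Overparameterization

The group delay of $1/((s-p)(s-\bar p))$ is
$$\tau_p(\omega)=\frac{|\operatorname{Re}p|}{|j\omega-p|^2}+\frac{|\operatorname{Re}p|}{|j\omega-\bar p|^2}.$$
Define
$$\Lambda:=\frac1{2\pi}\int_{-\infty}^{\infty}\max_{p\in\mathcal D}\tau_p(\omega)\,d\omega .$$
Each $\tau_p$ has integral $2\pi$. Hence $\Lambda>1$ unless $\mathcal D$ is a single real point or a single conjugate pair.

**Theorem 6.** *Suppose Assumption 1 holds, and let $\varepsilon=\max\{\Lambda-m/n,\,0\}$.*

*(i) We have $\delta_\star(n,m)\le Cn^3\exp(-c\,n\,\varepsilon^{3/2})$.*

*(ii) If $m\ge\Lambda n$, then $\delta_\star(n,m)\ge c/(n^5m)$.*

*(iii) For each $\Lambda'>\Lambda$ there are $c'>0$ and $n'$ such that, for all $n\ge n'$ and $m\ge\Lambda'n$,*
$$c'/\sqrt m\le\delta_\star(n,m)\le\sqrt{2/m}.$$

*(iv) If $\mathcal D=\mathcal D_\kappa$, then $\delta_\star(n,m)\ge c\exp(-C\,n\,\varepsilon^{3/2})/(n^5m)$.* ◁

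Thus the tolerance is exponentially small at every ratio $m/n$ below $\Lambda$ and has exact order $n^{-1/2}$ at every ratio above it. For $\mathcal D_\kappa$ and $m=O(n)$, parts (i) and (iv) locate the transition more finely: $1/\delta_\star$ is polynomially bounded if and only if
$$m\ge\Lambda n-O\big(n^{1/3}(\ln n)^{2/3}\big).$$

## 7 Examples

### 7.1 Poles with a Given Damping Ratio

Let $\mathcal D$ consist of the poles with damping ratio $\zeta\in(0,1]$ and natural frequency in $[\omega_0,\kappa\omega_0]$. For $\omega>0$, a direct calculation gives
$$\omega\,\tau_p(\omega)=\frac{\zeta x}{x^2-1+\zeta^2},\qquad x=\frac12\Big(\frac{\omega}{|p|}+\frac{|p|}{\omega}\Big)\ge1 .$$
This expression decreases in $x$, so the maximizing natural frequency is the one nearest to $\omega$. The envelope therefore equals $1/(\zeta|\omega|)$ for $\omega_0\le|\omega|\le\kappa\omega_0$. A pole pair has phase lag $\pi/2$ at its natural frequency, so the regions $|\omega|<\omega_0$ and $|\omega|>\kappa\omega_0$ each contribute $1/2$ to $\Lambda$. Hence
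$$\Lambda=1+\frac{\ln\kappa}{\pi\zeta}.$$
The case $\zeta=1$ is the real interval.

### 7.2 Two Decades of Real Poles

Take $\kappa=100$ and $n=20$. The hypothesis of [1, Theorem 12] requires the correct rank at $m=20$. By Theorem 5, no rank test provides it throughout $\mathcal H_{20}$ once the allowed noise exceeds $1.3\times10^{-12}$ times the input, in RMS. The critical ratio for this region is $\Lambda\approx2.47$.

## 8 Proofs

### 8.1 Proof of Lemma 2

Let $a\in\mathcal A$ and $|z|=1$. The numbers $|1-az|$ and $|1-raz|$ are at least $1-r_0$ and differ by at most $r_0/h$. Their ratio and its reciprocal are therefore at most $1+1/(2n)$. Hence $\langle\pi_{rA}/\pi_A\rangle\le(1+1/(2n))^{2n}\le e$.

The maximum principle, applied to $\pi_A/\pi_{\Theta_1}$ and to its reciprocal, gives $\langle\pi_{rA}/\pi_{r\Theta_1}\rangle\le\langle\pi_A/\pi_{\Theta_1}\rangle$. So $Q_{r\Theta}\le eQ_\Theta$, and $Q_\circ\le eQ$. The inequality $Q\le Q_\circ$ is immediate. ∎

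### 8.2 Proof of Proposition 3

*Step 1: the design determines $m$ points on the circle.* In the variable $z$, the space $V$ consists of a fixed real rational function times the polynomials of degree less than $m$. Let $V_0\subset V$ correspond to degree less than $m-1$. Multiplication by $z$ is an isometry of $L^2(\mu)$ that maps $V_0$ into $V$.

Since $\mu$ is even, real rational functions have real inner products. We can thus choose real rational unit vectors $v_0,v_0'\in V$ with $v_0\perp V_0$ and $v_0'\perp zV_0$. Define a unitary $U:V\to V$ by $Ug=zg$ on $V_0$ and $Uv_0=v_0'$.

Let $v_1,\dots,v_m$ be an orthonormal eigenbasis of $U$, with eigenvalues $X=\{x_1,\dots,x_m\}$. The multiset $X$ lies on the circle, and it is closed under conjugation because $U$ is real. Put $q=zv_0-v_0'$, and let $c_i$ be the component of $v_i$ along $v_0$. Since $z-U$ vanishes on $V_0$,
$$(z-x_i)v_i=c_iq,\qquad \sum_i|c_i|^2=1,\qquad \|q\|_{L^2(\mu)}\le2. \tag{1}$$

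Set $\Theta=rX$, and choose an admissible $A$ attaining the maximum in $Q_\Theta$. Let $H=B_A-B_A(-1)$ and $\gamma=s_n(T_H)$. We may assume $\gamma>0$.

*Step 2: values on $X$ control all of $\mathcal K_A$.* Let $g_1\in\mathcal K_A$ be any unit vector, and complete it to an orthonormal basis $g_1,\dots,g_n$. For $|x|=1$, (F1) gives
$$\frac{B_A(z)-B_A(x)}{z-x}=\bar xB_A(x)\sum_{l=1}^ng_l(z)\overline{g_l(x)} .$$
The operator $I-\Pi$ annihilates constant multiples of $v_i$. Using (1),
$$T_Hv_i=(I-\Pi)\big[(B_A-B_A(x_i))v_i\big]=\sum_{l=1}^nc_i\,\bar x_iB_A(x_i)\,\overline{g_l(x_i)}\;(I-\Pi)(g_lq).$$
This expresses $T_H$ as a sum of $n$ operators of rank at most one. So $\gamma$ is at most the norm of the term $l=1$, which gives
$$\gamma\le2\|g_1\|_\infty\max_X|g_1| .$$
By (F1), $\|g_1\|_\infty^2\le\max P_A\le h$. Multiplying the last display by $\|g_1\|_\infty$ and using homogeneity, we obtain
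$$\|g\|_\infty\le\frac{2h}{\gamma}\max_X|g|\qquad\text{for all }g\in\mathcal K_A. \tag{2}$$

*Step 3: extraction of a divisor.* By (2), the matrix $(g_l(x_i))$ has rank $n$. Choose $n$ points $Y\subset X$ for which the corresponding minor has the largest modulus. These points are distinct. Put $\Phi=\pi_{\bar Y}/\pi_A$, whose zeros are the points of $Y$. The Lagrange basis of $\mathcal K_A$ at $Y$ is
$$\ell_y(z)=\frac{\Phi(z)}{\Phi'(y)(z-y)},\qquad y\in Y.$$
Cramer's rule and the choice of $Y$ give $|\ell_y|\le1$ on $X$. By (2), $\|\ell_y\|_\infty\le2h/\gamma$. With $\Phi_0=\min_Y|\Phi'|$, it follows that
$$|\Phi(z)|\le4h\Phi_0/\gamma\qquad(|z|\le1).$$

For a lower bound, take $a\in A$ and expand $g=1/(1-az)\in\mathcal K_A$ in the Lagrange basis. When $|z|=r$ we have $|z-y|\ge1/h$, so
$$\frac1{1+r_0}\le|g(z)|\le\frac{n}{1-r_0}\cdot\frac{h|\Phi(z)|}{\Phi_0}.$$
That is, $|\Phi(z)|\ge\Phi_0/h^2$ on $|z|=r$.

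The two bounds give $\langle\pi_{r\bar Y}/\pi_{rA}\rangle\le4h^3/\gamma$. Since $r\bar Y\subset\Theta$, Lemma 2 and the choice of $A$ yield
$$Q_\circ\le Q_\Theta\le\langle\pi_A/\pi_{r\bar Y}\rangle\le4eh^3/\gamma\le11h^3/\gamma .\qquad∎$$

### 8.3 Proof of Proposition 4

Write $\rho=\rho(\Theta)\le1$. Let $H\in\mathcal H_n$ have order $k$ and pole multiset $A$. By Assumption 1, $A$ can be enlarged to an admissible multiset, so $\|\Pi_\Theta g\|\ge\rho\|g\|$ on $\mathcal K_A$. Both $\mathcal K_\Theta$ and $H\mathcal K_\Theta$ lie in $\mathcal K:=\mathcal K_{\Theta\sqcup A}$, which has dimension $m+k\le2m$.

*Step 1: the norm of the circle.* Suppose $k\ge1$. For $g\in\mathcal K_\Theta$, (F1) and (F2) give
$$\operatorname{dist}(Hg,\mathcal K_\Theta)=\|\Pi_+(Hg/B_\Theta)\|=\|\Pi_+(Hz^{-1}g^\circ(1/z))\|=\|\Gamma g^\circ\|,$$
where $\Gamma$ acts on Taylor coefficients. The matrix $\Gamma$ is real and symmetric. Its columns are backward shifts of $H$, which lie in $\mathcal K_A$, and its rank is $k$. Its range is therefore $\mathcal K_A$. It follows that the map $g\mapsto(I-\Pi_\Theta)(Hg)$ on $\mathcal K_\Theta$ has $k$th singular value
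$$s_k(\Gamma\Pi_\Theta)=s_k(\Pi_\Theta\Gamma)\ge\rho\,s_k(\Gamma)\ge\rho. \tag{3}$$

*Step 2: finitely many frequencies.* Let $b=1+(1-r_1)/2$. On $|z|=b$, each factor of $B_{\Theta\sqcup A}$ has modulus at most $(b-r_1)/(1-r_1b)\le3$. For $g=\sum g_iz^i\in\mathcal K$, the quotient $g/B_{\Theta\sqcup A}$ is a power series in $1/z$. Hence $\sum b^{2i}|g_i|^2\le3^{4m}\|g\|^2$, and the Cauchy–Schwarz inequality gives
$$\sum_{i\ge N}|g_i|\le9^mb^{-N}(1-b^{-2})^{-1/2}\|g\| .$$
Since $1/(1-r_1)\le h\le C_0m$, there is an even $N=O(m/(1-r_1))$, independent of $H$, for which the right side is at most $\|g\|/6$.

Let $\|\cdot\|_N$ be the root mean square over the $N$ roots of $z^N=-1$. It agrees with $\|\cdot\|$ on polynomials of degree less than $N$. Therefore
$$\tfrac23\|g\|\le\|g\|_N\le\tfrac43\|g\|\qquad(g\in\mathcal K). \tag{4}$$
By the max–min characterization, the singular value in (3) is at least $\rho/2$ when norms and projections are taken with respect to $\|\cdot\|_N$.

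*Step 3: the design.* The roots of $z^N=-1$ correspond to the frequencies $\pm\cot((2i-1)\pi/2N)$, $1\le i\le N/2$. These are nonzero and have modulus at most $N/(2i-1)$.

For part (i), put $\chi(s)=1/(s+1)$. Then $\chi\mathcal K_\Theta=\{q/f:\deg q<m\}$, where $f$ corresponds to $\Theta$. For part (ii), put $\chi(s)=N/(s+N)$. The same identity then holds with one factor $s+1$ of $f$ replaced by $s+N$.

Let $u$ be a multisine with spectral mass $1/(N|\chi(j\omega)|^2)$ at each of the $N$ frequencies. Then $R[u]=O(N)$ in case (i), and $R[u]\le2$ in case (ii). Multiplication by $\chi$ is an isometry from $\|\cdot\|_N$ to $L^2(\mu)$.

Choose real coordinates in which the entries of $\varphi(s)=(sI-F)^{-1}G$ form an orthonormal basis of $V=\chi\mathcal K_\Theta$. By (F1), (4) and $|\chi(j\omega)|\le1$,
$$\sup_\omega|\varphi(j\omega)|\le D:=\tfrac32\sqrt{2m/(1-r_1)} .$$

*Step 4: the threshold.* When $d=0$, the numbers $\lambda_i(R[\xi])^{1/2}$ are the singular values of the map $(g_1,g_2)\mapsto Hg_1+g_2$ on $V\oplus V$. This map has rank at most $m+k$. It is the composition of two maps:

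- the shear $(g_1,g_2)\mapsto(g_1,g_2+\Pi Hg_1)$, whose inverse has norm at most $1+M$;
- the map $(g_1,g_2)\mapsto T_Hg_1+g_2$, whose singular values are $m$ ones together with those of $T_H$.

Its $(m+k)$th singular value is thus at least $s_0:=\rho/(2+2M)$.

In general, $\lambda_i(R[\xi])^{1/2}$ are the singular values of $v\mapsto v^{\mathsf T}\xi$, where signals carry the RMS seminorm. The noise changes this map by at most $D\delta R[u]^{1/2}$ in norm. By Weyl's inequality, the threshold $\sigma_{\rm tol}=s_0^2/4$ gives $\hat n=k$ whenever $D\delta R[u]^{1/2}<s_0/2$. The two bounds on $R[u]$ now give (i) and (ii). ∎

### 8.4 Proof of Theorem 1

*The eigenvalue bound.* If $R[\xi_2]$ is singular, then $\mu$ has fewer than $m$ support points. The noise-free $R[\xi]$ then has rank less than $m$, and the bound is trivial.

Otherwise, take $H$ from Proposition 3. Put $\gamma=s_n(T_H)$ and $\varphi=(sI-F)^{-1}G$. There is a subspace of $V$ of dimension $m-n+1$ on which $T_H$ has norm at most $\gamma$. For $g=v_1^{\mathsf T}\varphi$ in this subspace, define $v_2$ by $v_2^{\mathsf T}\varphi=-\Pi Hg$. The signal $v_1^{\mathsf T}\xi_1+v_2^{\mathsf T}\xi_2$ then has power
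$$\|T_Hg\|^2_{L^2(\mu)}\le\gamma^2\lambda_1(R[\xi_2])\,|v_1|^2 .$$
The Courant–Fischer theorem gives
$$\lambda_{n+m}(R[\xi])\le\gamma^2\lambda_1(R[\xi_2]),\qquad\gamma\le11h^3/Q_\circ\le11h^3/Q. \tag{5}$$

*The upper bound.* Suppose a test tolerates $\delta>0$. Taking $H=0$ and $d=0$ shows that $R[\xi_2]\succ\sigma_{\rm tol}I$.

Next take $H=0$, and let $d$ be a sinusoid of power $\delta^2R[u]$ at a frequency $\omega\ne0$ that is not an atom of $\mu$. Then $R[\xi]$ is block diagonal, so $\hat n=0$ forces $R[\xi_1]\preceq\sigma_{\rm tol}I$. The block $R[\xi_1]$ has rank at most two and trace $\delta^2R[u]\,|\varphi(j\omega)|^2$. Hence
$$\delta^2R[u]\,|\varphi(j\omega)|^2\le2\sigma_{\rm tol}.$$
By continuity this holds for every $\omega$. Integrating against $\mu/R[u]$ gives
$$\delta^2\operatorname{trace}R[\xi_2]\le2\sigma_{\rm tol},\qquad\text{and therefore}\qquad\delta\le\sqrt{2/m}. \tag{6}$$

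The test must also report order $n$ for the plant in (5). So $\sigma_{\rm tol}<\gamma^2\operatorname{trace}R[\xi_2]$, and (6) gives $\delta<\sqrt2\,\gamma$. We conclude that
$$\delta_\star\le16h^3/Q_\circ\le16h^3/Q. \tag{7}$$

*The lower bound.* Let $A$ be admissible, let $\Theta_1\subset\Theta$ have size $n$, and put $q=\pi_A/\pi_{\Theta_1}$. For $g\in\mathcal K_A$ we have $qg\in\mathcal K_{\Theta_1}$ and $q(g-\Pi_{\Theta_1}g)\in B_{\Theta_1}H^2$. Thus $qg=\Pi_{\Theta_1}(q\,\Pi_{\Theta_1}g)$, which implies
$$\|g\|\le\langle q\rangle\|\Pi_{\Theta_1}g\|\le\langle q\rangle\|\Pi_\Theta g\| .$$
It follows that
$$\rho(\Theta)\ge1/Q_\Theta. \tag{8}$$
Apply Proposition 4(i) with $r_1=r$, optimize over $\Theta$, and use $Q_\circ\le eQ$. ∎

### 8.5 Proof of Theorem 5

If $\Theta$ consists of zeros, then $Q_\Theta=\max_A\langle\pi_A\rangle\le C_0^n=\kappa^{n/2}$. The lower bound follows from (8) and Proposition 4(i) with $r_1=r_0$.

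For the upper bound, let $A_1,A_2$ correspond to $(s+\sqrt\kappa)^n$ and $(s+1/\sqrt\kappa)^n$. Comparing $\omega=0$ with $\omega=\infty$ gives $\langle\pi_{A_1}/\pi_{A_2}\rangle\ge\kappa^n$.

Let $\Theta\subset\{|z|\le r\}$ have size $n+p$, and let $\Theta_1,\Theta_2$ be its optimal submultisets for $A_1,A_2$. After cancellation, $\pi_{\Theta_1}/\pi_{\Theta_2}$ contains at most $2p$ linear factors. Each has dynamic range at most $(1+r)/(1-r)\le2h$. Hence $\kappa^n\le Q_\Theta^2(2h)^{2p}$, and
$$Q_\circ\ge\kappa^{n/2}(2h)^{-p}.$$
Substitute this into (7), with $h=n\sqrt\kappa$. ∎

### 8.6 Proof of Theorem 6

Put $w_a=\frac12P_{\{a,\bar a\}}$ and $w=\max_{a\in\mathcal A}w_a$. These functions are even and continuous, and they are at least $1/C_0$. Under the change of variables, $w_a(t)\,|dt|=\tau_p(\omega)\,|d\omega|$. So $w$ has mean $\Lambda$. Every admissible $A$ satisfies $P_A\le nw$.

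**Part (i).** Let $|\partial|$ be the operator that multiplies the $k$th Fourier coefficient by $|k|$. Expanding the logarithm gives
$$P_A=|A|-2|\partial|\ln|\pi_A(e^{jt})|. \tag{9}$$

For $\eta>0$, let $\psi(t)=\sum_ke^{-\eta^2k^2/2}e^{jkt}$. This periodized Gaussian is positive and has mean one. Convolutions are taken with respect to $dt/2\pi$. The second derivatives of the $w_a$ are uniformly bounded, so $\psi*w_a\ge w_a-C_1\eta^2$.

The function $|\partial|\psi$ has mean zero. It is a constant multiple of the periodization of $\eta^{-2}\Psi(t/\eta)$, where $\Psi$ has Fourier transform $|x|e^{-x^2/2}$. Since $\Psi(t)=O(1/(1+t^2))$, the $L^1$ norm of $|\partial|\psi$ is at most $C_2/\eta$. So (9) gives, whenever $|\Theta_1|=|A|$,
$$\big|\psi*(P_{\Theta_1}-P_A)\big|\le(C_2/\eta)\ln\langle\pi_A/\pi_{\Theta_1}\rangle .$$

Fix $\Theta$. For each $a\in\mathcal A$, Assumption 1 provides an admissible $A$ with $P_A=nw_a$. Choosing the optimal $\Theta_1$ for it, we obtain at every point
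$$\psi*P_\Theta\ge\psi*P_{\Theta_1}\ge nw_a-C_1n\eta^2-(C_2/\eta)\ln Q_\Theta .$$
The left side does not depend on $a$. Maximize over $a$ and take means to get
$$m\ge n\Lambda-C_1n\eta^2-(C_2/\eta)\ln Q_\Theta .$$
If $\varepsilon>0$, the choice $\eta^2=\varepsilon/(2C_1)$ gives $\ln Q_\Theta\ge c\,n\,\varepsilon^{3/2}$. If $\varepsilon=0$, this holds because $Q_\Theta\ge1$. Theorem 1 completes the proof of (i).

Parts (ii) and (iv) use a discretization lemma. For a bounded function $\nu$, let $L_\nu(z)$ be the mean of $\nu(t)\ln|1-ze^{-jt}|$. Expanding the logarithm shows that $L_{P_A}=\ln|\pi_A|$ in the disc.

**Lemma 7.** *Let $W$ be even, positive and bounded, with mean at most $m$. Suppose that for each admissible $A$ there is a function $\nu$ with mean $n$ such that $0\le\nu\le W$ and $|L_\nu-\ln|\pi_A||\le E_0$ in the disc. Then $Q\le e\,(2h)^4e^{2E_0}$.* ◁

*Proof.* By adding a constant, we may assume that $W$ has mean $m$. Define nodes $t_1,\dots,t_m$ by
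$$\frac1{2\pi}\int_{-\pi}^{t_i}W\,dt=i-\tfrac12 .$$
The set $\Theta=\{re^{-jt_i}\}$ is symmetric.

Given $A$ and $\nu$, split $[-\pi,\pi)$ into $n$ consecutive half-open intervals, each of mass one for $\nu\,dt/2\pi$. Each has mass at least one for $W\,dt/2\pi$, so it contains a node. Select one node from each interval to form $\Theta_1$.

The counting function of the selected nodes differs from the cumulative mass of $\nu\,dt/2\pi$ by at most one, and the two agree at $\pm\pi$. For $|z|=1$, the function $t\mapsto\ln|1-rze^{-jt}|$ has total variation $2\ln\frac{1+r}{1-r}\le2\ln(2h)$. Integration by parts gives
$$\big|\ln|\pi_{\Theta_1}(z)|-L_\nu(rz)\big|\le2\ln(2h).$$
Hence $\langle\pi_{\Theta_1}/\pi_{rA}\rangle\le(2h)^4e^{2E_0}$, and Lemma 2 finishes the proof. ∎

**Part (ii).** Apply Lemma 7 with $W=nw$, $\nu=P_A$ and $E_0=0$, and then apply Theorem 1.

**Part (iii).** The upper bound is (6).

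For the lower bound, consider $w+(\Lambda'-\Lambda)/2$, whose mean is less than $\Lambda'$. At some radius $r_1\in[r_0,1)$, its Poisson integral exceeds $w$ everywhere. Approximate this integral uniformly by symmetric sums of Poisson kernels with equal weights $1/\ell$. For a large integer $\ell$, this gives a symmetric multiset $\Theta_0\subset\{|z|=r_1\}$ with
$$|\Theta_0|<\Lambda'\ell,\qquad P_{\Theta_0}>\ell w\quad\text{everywhere}.$$

As $b\downarrow1$, the quotient $\ln|B_{\{a\}}(be^{jt})|/(b-1)$ tends to $P_{\{a\}}(t)$, uniformly in $t$ and in $|a|\le r_1$. So there are $b>1$ with $br_1<1$ and $c_1>0$ such that
$$\tfrac1\ell\ln|B_{\Theta_0}(z)|\ge c_1+\tfrac12\ln|B_{\{a,\bar a\}}(z)|\qquad(|z|=b,\ a\in\mathcal A).$$

Let $\Theta$ consist of $\lceil n/\ell\rceil$ copies of $\Theta_0$, padded with zeros to size $m$. For large $n$ at least one zero is added, and $r_1\le r$. For every admissible $A$, the function $B_A/B_\Theta$ is analytic on $1\le|z|\le b$ and has modulus at most $e^{-c_1n}$ on $|z|=b$. Its Laurent coefficient of index $k\ge1$ therefore has modulus at most $e^{-c_1n}b^{-k}$.

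For $g\in\mathcal K_A$, (F1) and (F2) now give
$$\|g-\Pi_\Theta g\|=\Big\|\Pi_+\Big(\frac{B_A}{B_\Theta}\,z^{-1}g^\circ(1/z)\Big)\Big\|\le\frac{e^{-c_1n}}{b-1}\|g\| ,$$
because only coefficients of positive index contribute. Hence $\rho(\Theta)\ge1/2$ for large $n$, and Proposition 4(ii) applies.

**Part (iv).** Since $Q\le\kappa^{n/2}$, Theorem 1 gives the claim when $\varepsilon$ is bounded away from zero. Part (ii) gives it when $\varepsilon=0$. It remains to treat small $\varepsilon>0$.

Here $\mathcal A=[-r_0,r_0]$. Define $t_a\in(0,\pi)$ by $\cos t_a=2a/(1+a^2)$, so that
$$w_a(t)=\frac{\sin t_a}{1-\cos t_a\cos t}.$$
The points $t_a$ fill an interval $J=[\pi/2-3\eta,\pi/2+3\eta]$, where $\eta>0$ depends only on $\kappa$. For $t\in J$, choosing the parameter with $t_a=t$ shows that $w(t)\ge1/\sin t$. Thus, for all $a\in\mathcal A$ and $t\in J$,
$$w(t)-w_a(t)\ge\frac{1-\cos(t-t_a)}{\sin t\,(1-\cos t_a\cos t)}\ge\frac{(t-t_a)^2}{\pi^2}. \tag{10}$$

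All functions below are even and are specified on $[0,\pi]$. Put
$$I=[\pi/2-\eta,\pi/2+\eta],\qquad E=\frac{\pi\varepsilon}{2\eta},\qquad\ell=\pi\sqrt E .$$
Take $\varepsilon$ small enough that $E<1/C_0$ and $5\ell\le2\eta$. Then $W_0=w-E\,\mathbf 1_I$ is positive and has mean $\Lambda-\varepsilon=m/n$.

For each $a$ we construct $\nu_a$ with mean one and $0\le\nu_a\le W_0$. If $\operatorname{dist}(t_a,I)>\ell$, then $\nu_a=w_a$ works by (10). Otherwise set
$$\nu_a(t)=\begin{cases}w_a(t)-E,&|t-t_a|\le2\ell,\\ w_a(t)+E,&2\ell<|t-t_a|\le4\ell,\\ w_a(t),&\text{elsewhere.}\end{cases}$$
The modified set lies in $J$. In the first case, $0\le\nu_a\le w-E$. On the rest of $J$, (10) gives $w-w_a\ge4E$, so again $\nu_a\le w-E$. Outside $J$ we have $\nu_a\le w=W_0$.

On $[-\pi,\pi]$, the difference $\nu_a-w_a$ consists of at most two pieces. Each has integral zero, height $E$, and support in an interval of length $8\ell$. The function $\ln|1-e^{jt}|$ has bounded mean oscillation. Therefore
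$$|L_{\nu_a}-L_{w_a}|\le CE\ell\le C\varepsilon^{3/2}$$
on the circle, and hence in the disc by the maximum principle.

Apply Lemma 7 with $W=nW_0$, $\nu=\sum_{a\in A}\nu_a$ and $E_0=Cn\varepsilon^{3/2}$. Theorem 1 then gives (iv). ∎

## 9 Conclusion

One excess filter order suffices for the rank test of [1] in exact arithmetic. With noise and a pole region for which $\Lambda>1$, no choice of filter, coordinates, input and threshold avoids an exponential loss at that order, even for plants with unit Hankel singular values. An observer of order $\lceil\Lambda n\rceil$ avoids it.

The bounds apply to rank tests that are fixed before the plant is observed. They do not cover designs that retune the filter from earlier experiments, or other decision rules such as the redundancy detector of [2]. Whether those can achieve polynomial noise tolerance below the ratio $\Lambda$ remains open.

## References

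[1] F. J. Ghadieh and M. E. Broucke. Continuous time identification of linear systems: Extended version. arXiv:2606.10963, 2026.

[2] F. J. Ghadieh and M. E. Broucke. Adaptive identification via regressor redundancy: Extended version. arXiv:2611.35175, 2026.

[3] G. Kreisselmeier. Adaptive observers with exponential rate of convergence. *IEEE Trans. Automatic Control*, 22, 1977.

[4] G. Kreisselmeier and R. Lozano. Adaptive control of continuous-time overmodeled plants. *IEEE Trans. Automatic Control*, 41, 1996.

[5] A. Chiuso and G. Picci. On the ill-conditioning of subspace identification with inputs. *Automatica*, 40:575–589, 2004.

[6] S. Sun, J. Li, and Y. Mo. Finite sample analysis of MIMO systems identification. arXiv:2310.11790, 2023.

[7] J. Li, Y. Lu, Y. Mo, and J. Chen. Identification with orthogonal basis functions: Convergence speed, asymptotic bias, and rate-optimal pole selection. arXiv:2512.21096, 2025.

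[8] D. N. Clark. One dimensional perturbations of restricted shifts. *J. Analyse Math.*, 25, 1972.

[9] W. B. Jones, O. Njåstad, and W. J. Thron. Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. *Bull. London Math. Soc.*, 21, 1989.

[10] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38, 2017.

[11] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117, 1967.

[12] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

[13] O. Szehr and R. Zarouf. $l_p$-norms of Fourier coefficients of powers of a Blaschke factor. *J. Analyse Math.*, 140, 2020.

[14] S. R. Garcia, J. Mashreghi, and W. T. Ross. *Introduction to Model Spaces and Their Operators*. Cambridge University Press, 2016.

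[15] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, 39, 1984.
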